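\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm,cite,microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cS}{\mathcal S}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Cmin}{C_{\min}}
\newcommand{\Cmix}{C_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks[2]

\title{Reed--Muller Codes and Soft GRAND under Channel Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching among finitely many binary-input symmetric channels costs no capacity when a block of length $n$ contains $o(n/\log n)$ switches. We ask how many switches a Reed--Muller code tolerates when the receiver does not know the state path. Let $\Cmin$ be the smallest constituent capacity and $\Cmix$ the smallest capacity of a mixture of the constituents. If $0<\Cmix<\Cmin<1$, the largest switching budget at which Reed--Muller codes achieve capacity under block error is $n2^{-\Theta(\sqrt{\log n})}$, for every fixed ordering of the coordinates. We give explicit, nonmatching bounds on the constant in the exponent. Achievability uses a randomized decoder built on soft Guessing Random Additive Noise Decoding (GRAND). When the uncertain states are independent with known laws, we determine the rate threshold exactly. Under symbol error, and with $\Cmix>0$, Reed--Muller codes achieve $\Cmin$ for every sublinear budget and the optimal rate $\Cmix$ for unrestricted paths.
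\end{abstract}

\section{Introduction}

A receiver that cannot locate the channel switches exactly must decode some symbols without knowing their state. If the number of switches is sublinear, these symbols form a vanishing fraction of the block, and a random code absorbs them. A structured code may not, because the uncertain symbols can cover the support of a subcode whose rate on that support is large. Razeghi \cite{razeghi} shows that soft Guessing Random Additive Noise Decoding (GRAND) \cite{duffy,solomon}, ordered by a mixture over state paths, achieves the smallest constituent capacity whenever the switching budget satisfies $S_n\log n=o(n)$ and uniform input is optimal in every state. The codes in that theorem come from the random-subset ensemble. As noted there, the query order also applies to a structured code, but the ensemble error formulas do not.

Reed--Muller (RM) codes are the natural structured candidates, since their construction does not depend on the channel. They achieve capacity on the erasure channel \cite{kudekar} and on every stationary binary memoryless symmetric (BMS) channel, under both symbol error \cite{reeves} and block error \cite{abbe}. A further capacity proof appears in \cite{yetanother}. Pfister et al.\ extend capacity achievement to the symmetric capacity of a fixed finite-state channel \cite{pfister}.

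Channel variation has been treated with other codes. Polar codes can be designed for a nonstationary channel sequence that is known in advance \cite{alsan,mahdavifar}. An unknown and unrestricted state path gives an arbitrarily varying channel, whose classical coding theorems use random code selection \cite{bbt,cn}. To our knowledge, no previous result determines the switching budgets under which RM codes remain capacity achieving.

We study this question for a fixed finite family of BMS channels with a common output symmetry. Let $\Cmin$ be the smallest constituent capacity, and let $\Cmix$ be the smallest capacity of a mixture of the constituents. We assume $\Cmix>0$. The governing quantity is
\begin{equation}
R_\alpha\coloneqq\Phi\bigl(\Phi^{-1}(R)-\alpha\bigr),
\label{eq:Ralpha}
\end{equation}
where $\Phi$ is the standard normal distribution function. In an RM code of rate $R$ and length $n=2^m$, an affine subspace of codimension $\alpha\sqrt m$ supports a subcode whose rate on that subspace tends to $R_\alpha$.

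We obtain three results. First, consider an unknown path with at most $S_n=o(n)$ switches, where
\begin{equation}
S_n=n\,2^{-(\alpha+o(1))\sqrt m},\qquad 0\le\alpha<\infty .
\label{eq:budget}
\end{equation}
If $R_\alpha>\Cmix$, the worst-path block error of every decoder tends to one. If $R<\Cmin$ and $R_{\alpha/2}<\Cmix/24$, a randomized GRAND decoder has vanishing block error uniformly over the paths, with the same query exponent as in \cite{razeghi}. Hence, when $\Cmix<\Cmin<1$, the critical budget for RM codes is
\begin{equation}
n\,2^{-\Theta(\sqrt{\log n})} .
\label{eq:scale}
\end{equation}
This is smaller than $n/(\log n)^A$ for every fixed $A$, so RM codes lose capacity well inside the regime of \cite{razeghi}. No fixed interleaver changes \eqref{eq:scale}. We bound the constant in its exponent but do not determine it.

Second, suppose that the states are independent with laws known to the receiver, and that at most $S_n$ of them are uncertain. Under \eqref{eq:budget}, the worst-case rate threshold of RM codes is then exactly
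\begin{equation}
R^\star(\alpha)=\min\Bigl\{\Cmin,\ \Phi\bigl(\Phi^{-1}(\Cmix)+\alpha\bigr)\Bigr\}.
\label{eq:Rstar}
\end{equation}
Both results rest on a finite-block criterion for decoding RM codes over an arbitrary known sequence of BMS channels.

Third, the loss is specific to block error. Under symbol error, RM codes achieve $\Cmin$ for every $S_n=o(n)$. They also achieve the optimal rate $\Cmix$ when the unknown path is unrestricted.

Several ingredients are borrowed. Combining weak estimates from subspaces is the method of \cite{reeves,abbe}, and we control the combination with Finner's inequality \cite{finner}, as in the tail bound of \cite{glss}. We claim no novelty for identical channels. The subcode bounds are forms of Wei's theorem \cite{wei}. The weight estimates combine the inequality of \cite{sam,hss} with the derivative method of \cite{klp,ss}, and their use to pass from symbol error to block error follows \cite{bitblock,abbe}. The side information in Section~\ref{sec:avc} is modeled on pinning \cite{montanari} and on noisy answers to adaptive queries \cite{russo}.

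\section{Switching Model and Subcode Control}

Logarithms are base two, and $h$ is the binary entropy function. A BMS channel is written as $Y=(-1)^XZ$, where the real noise $Z$ has law $P$ and is independent of $X$. Its capacity $C(P)$ is attained by uniform input, and $\check P$ denotes the law of $-Z$. For a uniform bit $X$ and any observation $O$, the inequality $h(p)\ge4p(1-p)$ gives
\begin{equation}
I(X;O)\le\E f^2,\qquad f=\E\bigl[(-1)^X\mid O\bigr].
\label{eq:If}
\end{equation}
If $p(x|y)$ is the posterior under uniform input, then
\begin{equation}
\Var\log p(X|Y)\le2\max_{0<p\le1}p\log^2p<3 .
\label{eq:var}
\end{equation}

Fix noise laws $P_1,\ldots,P_K$. For a probability vector $\pi$, put $P_\pi=\sum_j\pi_jP_j$, and define
\[
\Cmin=\min_jC(P_j),\qquad \Cmix=\min_\pi C(P_\pi).
\]
As in \cite{razeghi}, $\cS_n(S_n)$ is the set of paths $s\in\{1,\ldots,K\}^n$ with at most $S_n$ changes between consecutive positions. The transmitted word $X$ is uniform on the code. Given the path, the noises $Z_i\sim P_{s_i}$ are independent, and $Y_i=\chi_iZ_i$ with $\chi_i=(-1)^{X_i}$. A decoder may use private randomness. The path depends on neither the message nor that randomness.

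The code $\RM(r,m)$ consists of the functions $\F^m\to\F$ of degree at most $r$. The $n=2^m$ points are assigned to the transmission times in an arbitrary fixed order. The minimum distance is $2^{m-r}$, and the rate $\rho(r,m)=2^{-m}\sum_{j\le r}\binom mj$ satisfies
\begin{equation}
\rho(r+k,m)\le\rho(r,m)+k/\sqrt m .
\label{eq:ratestep}
\end{equation}
An \emph{RM sequence of rate} $R\in(0,1)$ has $r=r_m$ with $\rho(r,m)\to R$. By the central limit theorem, $2r-m=(\Phi^{-1}(R)+o(1))\sqrt m$. Hence, for $g=(\alpha+o(1))\sqrt m$ and $k,k'=o(\sqrt m)$,
\begin{equation}
\rho(r+k-g,\,m-k'-g)\longrightarrow R_\alpha .
\label{eq:clt}
\end{equation}

Affine subspaces are called flats. For $U\subseteq\F^m$, let $d_r(U)$ be the dimension of the subcode of $\RM(r,m)$ that vanishes outside $U$. For a linear subspace $G$ of dimension $g\le r$, define
\[
D_Gc(x)=\sum_{v\in G}c(x+v).
\]
This is a $g$-fold difference of $c$ and is constant on the cosets of $G$. It therefore defines a word of $\RM(r-g,m-g)$ on $\F^m/G$, supported in the image of $\supp c$.

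\begin{lemma}[Dimension of Supported Subcodes]
\label{lem:sub}
For every $U\subseteq\F^m$ and $0\le g\le r\le m$,
\begin{align}
d_r(U)&\le\rho(r,m)\,|U|,\label{eq:sub1}\\
d_r(U)&\le\bigl(\rho(r-g,m-g)+2^g|U|/n\bigr)\,|U|.\label{eq:sub2}
\end{align}
If $U$ is a flat of codimension $g$, then $d_r(U)\ge\rho(r-g,m-g)|U|$.
\end{lemma}

\begin{proof}
Every translate $J+v$ of an information set $J$ is an information set, so $d_r(U)\le|U\cap(J+v)|$. Averaging over $v$ gives \eqref{eq:sub1}.

Next, apply $D_G$ to the subcode supported in $U$, with $G$ uniformly random of dimension $g$. By \eqref{eq:sub1}, the image has dimension at most $\rho(r-g,m-g)|U|$. A word in the kernel vanishes at each point of $U$ whose coset contains no other point of $U$. Two distinct points share a coset with probability $(2^g-1)/(n-1)\le2^g/n$. The expected dimension of the kernel is thus at most $2^g|U|^2/n$, which proves \eqref{eq:sub2}.

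Finally, the indicator of a flat of codimension $g$ has degree $g$. Its products with polynomials of degree at most $r-g$ give the last claim.
\end{proof}

When a point $i$ and an integer $1\le k<m$ are fixed, $\E_B$ denotes the average over all flats $B$ of codimension $k$ that contain $i$.

\begin{lemma}[Concentration of Averages over Flats]
\label{lem:conc}
Let $(Z_{i'})_{i'\ne i}$ be independent. For each flat $B\ni i$ of codimension $k$, let $g_B\in[-1,1]$ be a function of $Z_{B\setminus i}$, and put $\bar g=\E_Bg_B$. Then, for $\delta>0$,
\[
\Var\bar g\le2^{-k},\qquad
\Pp\{\bar g\le\E\bar g-\delta\}\le\exp(-2^{k-1}\delta^2).
\]
\end{lemma}

\begin{proof}
Finner's inequality \cite{finner} states that $\E\prod_BF_B^{\omega_B}\le\prod_B(\E F_B)^{\omega_B}$ for nonnegative functions $F_B$ of independent variables, provided that, for each variable, the positive weights $\omega_B$ of the functions that read it sum to at most one. Let $N$ be the number of flats. Each $i'\ne i$ lies in a fraction $(2^{m-k}-1)/(n-1)\le2^{-k}$ of them, so $\omega_B=2^k/N$ is admissible. Take $F_B=\exp(\lambda2^{-k}(g_B-\E g_B))$. Hoeffding's lemma gives $\E F_B\le\exp(\lambda^24^{-k}/2)$. Therefore $\E\exp(\lambda(\bar g-\E\bar g))\le\exp(\lambda^22^{-k}/2)$ for all real $\lambda$, and both claims follow.
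\end{proof}

\section{Finite-Block Reliability under Known Channel Variation}

In this section, coordinate $i$ passes through an arbitrary BMS channel of capacity $C_i$. The channels act independently and are known to the receiver. The coordinates are no longer equivalent, so an estimate that is informative on average need not be informative at a prescribed coordinate. We show instead that every set of undecoded coordinates contains one that can be decoded.

\begin{theorem}[Subcode Criterion for Reliability]
\label{thm:known}
Consider $\RM(r,m)$, and let $\delta>0$.
\begin{enumerate}
\item[(i)] If $1\le k<m$ and
\begin{equation}
\sum_{i\in U}C_i\ge d_{r+k}(U)+\delta|U|\qquad\text{for every }U\subseteq\F^m,
\label{eq:cut}
\end{equation}
then the maximum-likelihood (ML) block error probability is at most $n\exp(-2^{k-1}\delta^2)$.
\item[(ii)] If $\sum_{i\in U}C_i\le d_r(U)-\delta|U|$ for some nonempty $U$, then every decoder is correct with probability at most $2^{-\delta|U|/2}+12/(\delta^2|U|)$.
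\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix a nonempty $U$. For a flat $B$ of codimension $k$ and $i\in B\cap U$, let
\[
O_{i,B}=\bigl(X_{B\setminus U},\,Y_{(B\cap U)\setminus i}\bigr).
\]
The chain rule and the inequality $I(X_i;Y_i|O)\ge I(X_i;Y_i)-I(X_i;O)$ give
\begin{equation}
H(X_B|X_{B\setminus U})\ge I(X_B;Y_{B\cap U}|X_{B\setminus U})
\ge\sum_{i\in B\cap U}\bigl[I(X_i;Y_i)-I(X_i;O_{i,B})\bigr].
\label{eq:chain}
\end{equation}
Here $I(X_i;Y_i)=C_i$. The left-hand side is the dimension of the space of restrictions $c|_B$ that vanish outside $U$. Extending such a restriction by zero gives the function $c\,\mathbf 1_B$, which has degree at most $r+k$ and is supported in $U$. As $B$ runs over the cosets of one subspace, these spaces have disjoint supports, so their dimensions sum to at most $d_{r+k}(U)$.

Sum \eqref{eq:chain} over the cosets and average over the subspace. With \eqref{eq:cut}, this yields
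\[
\sum_{i\in U}\E_BI(X_i;O_{i,B})\ge\sum_{i\in U}C_i-d_{r+k}(U)\ge\delta|U|.
\]
Choose $i\in U$ whose term is at least $\delta$, and set $f_B=\E[\chi_i|O_{i,B}]$ and $g_B=\chi_if_B$. Adding a codeword $c$ to $X$, with the noise fixed, multiplies both $\chi_i$ and $f_B$ by $(-1)^{c_i}$. Thus $g_B$ is a function of $Z_{B\setminus i}$ alone. Moreover, $\E g_B=\E f_B^2\ge I(X_i;O_{i,B})$ by \eqref{eq:If}. By Lemma~\ref{lem:conc}, the sign of $\E_Bf_B$ recovers $\chi_i$ from $(Y,X_{U^c})$, except with probability $\exp(-2^{k-1}\delta^2)$.

Start with $U=\F^m$, decode the selected coordinate, remove it from $U$, and repeat. The order depends only on the channel laws. A union bound on the first wrong decision proves the bound for this decoder, and hence for ML decoding.

(ii) Reveal $X_{U^c}$ to the decoder. Then $X$ is uniform on $2^{d_r(U)}$ words, and only $Y_U$ is informative. The likelihood ratio of $Y_U$ given $X$, relative to the output law under independent uniform inputs, is $2^J$, where $J=\sum_{i\in U}(1+\log p_i(X_i|Y_i))$. Since the decision regions are disjoint, the probability of a correct decision with $J\le\theta$ is at most $2^{\theta-d_r(U)}$. The $i$th summand of $J$ depends only on $Z_i$ and has mean $C_i$. Take $\theta=\sum_{i\in U}C_i+\delta|U|/2$, and bound $\Pp\{J>\theta\}$ by \eqref{eq:var} and Chebyshev's inequality.
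\end{proof}

\begin{corollary}[Reliability along Every Known Path]
\label{cor:known}
For each $\epsilon>0$ there is $m_0$ such that, if $m\ge m_0$ and $\min_iC_i\ge\rho(r,m)+\epsilon$, the ML block error probability is at most $n^{-2}$.
\end{corollary}

\begin{proof}
By \eqref{eq:ratestep} and \eqref{eq:sub1}, condition \eqref{eq:cut} holds for large $m$ with $k=\lceil m^{1/4}\rceil$ and $\delta=\epsilon/2$.
\end{proof}

Thus a receiver that knows the path achieves $\Cmin$ with any number of switches. The loss found below is caused by uncertainty about the path.

\section{Within-Block Switching along an Unknown Path}

\subsection{Low-Weight Codewords and a Common Metric}

The first lemma applies the inequality of \cite{sam,hss} with coordinate-dependent weights. We include its short proof.

\begin{lemma}[Weighted Enumerator Bound]
\label{lem:enum}
Fix $q\in(0,1)$ and $\epsilon>0$, and put $z_q=2^{1-q}-1$. For all large $m$, every $\RM(r,m)$ of rate at most $q-\epsilon$ satisfies
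\begin{equation}
\log\sum_{c\in\RM(r,m)}\prod_iz_i^{\,c_i\oplus x_i}\le1+\sum_i\bigl[\log(1+z_i)-1+q\bigr]
\label{eq:enum}
\end{equation}
for all $x\in\F^n$ and all $z_i\in[z_q,1]$. In particular, it has at most $2z_q^{-w}$ words of weight at most $w$.
\end{lemma}

\begin{proof}
For $z\in[0,1]^n$, the function $c\mapsto\prod_iz_i^{c_i}$ has a nonnegative Fourier transform. By Poisson summation, its sum over a coset of any linear code is at most its sum over that code. We may therefore take $x=0$. Denote the resulting sum by $A(z)$.

As a function of one coordinate, $A=A_0+A_1z_i$. The coset inequality, applied with $z_i=1$ to the subcode $\{c_i=0\}$, gives $A_1\le A_0$. Put $p_i=\log(1+z_i)$. For $y\in[0,1]$ we have $1+z_iy\le(1+y)^{p_i}$, since the right-hand side is concave and the two sides agree at the endpoints. With $y=A_1/A_0$, this reads
\[
\log A\le(1-p_i)\log A_0+p_i\log(A_0+A_1).
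\]
Treating the coordinates in turn gives $\log A(z)\le\E\,d_r(U)$, where $U$ contains each $i$ independently with probability $p_i$.

If all $p_i=1-q$, then $U$ is the erasure set of a channel of capacity $q$. When $d_r(U)>0$, decoding fails with probability at least $1/2$. Corollary~\ref{cor:known} therefore gives $\E\,d_r(U)\le2/n\le1$. Adding a point to $U$ raises $d_r(U)$ by at most one. Raising the probabilities to $p_i\ge1-q$ thus adds at most $\sum_i(p_i-1+q)$, which proves \eqref{eq:enum}. The last claim is the case $z_i=z_q$.
\end{proof}

At weights of the order \eqref{eq:budget}, we need a bound whose exponent per unit weight tends to zero as $\alpha$ grows. Let $N(w)$ be the number of codewords of weight at most $w$.

\begin{lemma}[Codewords at the Critical Scale]
\label{lem:low}
Fix an RM sequence of rate $R$, an integer $u\ge2$, $\alpha\ge0$, and $q\in(R_{(1-1/u)\alpha},1)$. If $\ell=(\alpha+o(1))\sqrt m$, then, uniformly for $0\le w\le n2^{-\ell}$,
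\begin{equation}
\log N(w)\le(4u-2)\,w\log(1/z_q)+\mathcal O(m^3).
\label{eq:low}
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha=0$, use Lemma~\ref{lem:enum}. Otherwise, put $g=\lfloor(1-1/u)\ell\rfloor-3$, which lies in $[0,r]$ for large $m$. Let $c$ have weight at most $w$, and draw independent uniform subspaces $G_1,\ldots,G_{2u-1}$ of dimension $g$.

The event $D_{G_j}c(x)\ne c(x)$ requires a point of $\supp c$ other than $x$ in $x+G_j$. Its probability is at most $2^gw/n$. The expected Hamming distance between $c$ and the pointwise majority of the $D_{G_j}c$ is therefore at most
\[
n\,4^u(2^gw/n)^u\le w\,4^u\,2^{gu-(u-1)\ell}\le2^{-u}w\le w/4 .
\]
Label $c$ with a tuple $(G_j,D_{G_j}c)_j$ for which the distance is at most $w/4$.

There are at most $2^{m^2}$ choices for each $G_j$. Each $D_{G_j}c$ is a word of weight at most $w$ in $\RM(r-g,m-g)$, whose rate tends to $R_{(1-1/u)\alpha}<q$. By Lemma~\ref{lem:enum}, it has at most $2z_q^{-w}$ possible values. Two words with the same label differ by a codeword of weight at most $w/2$. Hence
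\[
N(w)\le\bigl(2^{m^2+1}z_q^{-w}\bigr)^{2u-1}N(w/2).
\]
Iterating $m+1$ times, and using $N(w)=1$ for $w<1$, proves \eqref{eq:low}.
\end{proof}

\begin{lemma}[A Metric Valid in Every State]
\label{lem:metric}
For each $\zeta>\sqrt{1-\Cmix}$, there is a bounded odd function $\varphi$ such that $\E_{P_j}e^{-\varphi(Z)}\le\zeta$ for all $j$.
\end{lemma}

\begin{proof}
Fix $\pi$, and let $\varphi$ be $\frac12\ln(dP_\pi/d\check P_\pi)$ truncated to $[-L,L]$. As $L\to\infty$, dominated convergence gives
\[
\E_{P_\pi}e^{-\varphi(Z)}\to\int\sqrt{dP_\pi\,d\check P_\pi}=\E\sqrt{1-f^2}\le\sqrt{1-\Cmix}.
\]
Here $f=\E[(-1)^X|Y]$ for the channel $P_\pi$, and the inequality follows from Jensen's inequality and \eqref{eq:If}. The quantity $\E_{P_\pi}e^{-\varphi(Z)}$ is convex on the vector space of bounded odd functions $\varphi$ and affine on the compact simplex of vectors $\pi$. Under these conditions $\inf_\varphi\max_\pi=\max_\pi\inf_\varphi$ \cite{fan}, which proves the lemma.
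\end{proof}

\subsection{The Critical Switching Budget}

\begin{theorem}[Reed--Muller Codes under Switching]
\label{thm:switch}
Assume $\Cmix>0$ and $1\le S_n=o(n)$. Fix an RM sequence of rate $R$ with any ordering of the coordinates. The receiver does not know the path $s\in\cS_n(S_n)$.
\begin{enumerate}
\item[(i)] If $R<\Cmin$ and $\gamma>1-\Cmin$, there is a randomized decoder that makes at most $2^{n\gamma+o(n)}$ codebook queries and whose output is within distance $o(n)$ of $X$ with probability tending to one, uniformly in $s$.
\item[(ii)] If, in addition, \eqref{eq:budget} holds and
\begin{equation}
R_{(1-1/u)\alpha}<\frac{\Cmix}{12u}\qquad\text{for some integer }u\ge2,
\label{eq:ach}
\end{equation}
then the block error probability of that decoder tends to zero uniformly in $s$.
\item[(iii)] If \eqref{eq:budget} holds and $R_\alpha>\Cmix$, then the worst-path block error probability of every sequence of decoders tends to one.
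\end{enumerate}
\end{theorem}

The error bound of Corollary~\ref{cor:known} is too weak for a union bound over the paths. Moreover, a word decoded under a wrong path depends on the noise, so it cannot simply be tested against the same observations. The decoder therefore hides a random part of $Y$ from the search and uses that part afterward.

\begin{proof}
Write $\cS=\cS_n(S_n)$. Since $|\cS|\le K^{S_n+1}(en/S_n)^{S_n}$, the quantity $\ln|\cS|$ is both $o(n)$ and $\mathcal O(mS_n)$. Put $\zeta=(1-0.95\,\Cmix)^{1/2}<1$, and take $\varphi$ from Lemma~\ref{lem:metric}. For (i) and (ii), choose $\eta\in(0,1)$ with
\[
\Cmin-\eta-h(\eta)>\max\{R,1-\gamma\},
\]
and define
\[
\bar P=\frac1{2K}\sum_j(P_j+\check P_j),\qquad
b=\frac{\eta(1-\zeta)}{2K},\qquad
w=\Bigl\lceil\frac{\ln|\cS|+m}{b}\Bigr\rceil .
\]
The decoder draws a set $T$ that contains each position independently with probability $\eta$. It forms $Y'$ by replacing each $Y_i$, $i\in T$, with an independent sample from $\bar P$. Since $\bar P$ is symmetric, $Y'$ is the output of the BMS channels $P'_{s_i}=(1-\eta)P_{s_i}+\eta\bar P$. Revealing whether $i\in T$ would give capacity $(1-\eta)C(P_{s_i})$ and adds at most $h(\eta)$ bits. Hence $C(P'_j)\ge\Cmin-\eta-h(\eta)$. Let $p'_j$ be the posterior of $P'_j$. Decoding has three steps.
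\begin{enumerate}
\item For each $t\in\cS$, run soft GRAND on $Y'$. That is, query words $x$ in nonincreasing order of $\prod_ip'_{t_i}(x_i|Y'_i)$ until a codeword is found or $\lfloor2^{n\gamma}\rfloor$ queries have been made. Let $\mathcal L$ be the list of codewords found, and declare an error if it is empty.
\item Choose $\tilde x\in\mathcal L$ maximizing $\sum_{i\in T}(-1)^{x_i}\varphi(Y_i)$.
\item Query all words within distance $w$ of $\tilde x$. Among the codewords found, output one maximizing $\sum_{i}(-1)^{x_i}\varphi(Y_i)$.
\end{enumerate}
Since $w=o(n)$, the number of queries is at most $2^{n\gamma+o(n)}$.

(i) Consider the run with $t=s$. Without abandonment it is an ML decoder, and it returns $X$ except with probability $n^{-2}$ by Corollary~\ref{cor:known}. The query rank of $X$ is at most the reciprocal of its posterior probability. Its logarithm is thus at most $-\sum_i\log p'_{s_i}(X_i|Y'_i)$. These summands are independent, with means at most $1-\Cmin+\eta+h(\eta)<\gamma$. By \eqref{eq:var}, abandonment before $X$ has probability $\mathcal O(1/n)$. Therefore $\Pp\{X\notin\mathcal L\}\to0$ uniformly in $s$.

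Now condition on $(X,Y')$. This fixes $\mathcal L$, and the pairs $(\mathbf 1_{i\in T},Z_i)$ remain independent across $i$. Since $P'_j\le2K\bar P$ as measures, almost surely
\[
\Pp\{i\in T\mid X,Y'\}=\eta\,\frac{d\bar P}{dP'_{s_i}}(\chi_iY'_i)\ge\frac{\eta}{2K}.
\]
Given also $i\in T$, the noise $Z_i$ still has law $P_{s_i}$. Consequently,
\[
\E\bigl[\exp(-\mathbf 1_{i\in T}\,\varphi(Z_i))\mid X,Y'\bigr]\le1-b .
\]
Because $\varphi$ is odd, a list element $X+c$ scores at least as well as $X$ in Step~2 only if $\sum_{i\in T\cap\supp c}\varphi(Z_i)\le0$. By Markov's inequality, this has conditional probability at most $e^{-b|c|}$, where $|c|$ is the weight of $c$. It follows that
\[
\Pp\{X\in\mathcal L,\ |\tilde x+X|>w\}\le|\cS|e^{-bw}\le e^{-m}.
\]
The output is thus within distance $2w=o(n)$ of $X$ with probability tending to one.

(ii) Suppose $|\tilde x+X|\le w$. Step~3 then errs only if some codeword $c$ with $0<|c|\le2w$ satisfies $\sum_{i\in\supp c}\varphi(Z_i)\le0$. This event does not involve $\tilde x$, and its unconditional probability is at most
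\begin{equation}
\sum_{0<|c|\le2w}\zeta^{|c|}\le\sum_{d=2^{m-r}}^{2w}N(d)\,\zeta^d .
\label{eq:union}
\end{equation}
Since $w=\mathcal O(mS_n)$, we have $2w\le n2^{-\ell}$ for some $\ell=(\alpha+o(1))\sqrt m$. By \eqref{eq:ach}, Lemma~\ref{lem:low} applies with $q=\Cmix/(12u)$. The bound $z_q\ge1-2q\ln2$ and Bernoulli's inequality give
\[
z_q^{\,8u-4}\ge1-16uq\ln2>1-0.93\,\Cmix>\zeta^2 .
\]
Thus $\theta=\zeta z_q^{-(4u-2)}<1$, and \eqref{eq:union} is at most $2^{\mathcal O(m^3)}\sum_{d\ge2^{m-r}}\theta^d$. This tends to zero because $2^{m-r}=n^{1/2+o(1)}$.

(iii) Let $U$ be a flat of codimension $\lceil\log(2n/S_n)\rceil$. Then $|U|\le S_n/2$ and $|U|\to\infty$. By Lemma~\ref{lem:sub} and \eqref{eq:clt}, $d_r(U)\ge(R_\alpha-o(1))|U|$. Let $\pi^\star$ attain $\Cmix$. Draw the states on $U$ independently from $\pi^\star$, and use state~$1$ elsewhere. In any ordering of the coordinates, every resulting path has at most $2|U|\le S_n$ switches. After averaging over the path, the noises are independent and $C_i=\Cmix$ on $U$. Theorem~\ref{thm:known}(ii), with $\delta=(R_\alpha-\Cmix)/2$, shows that the path-averaged error probability tends to one. So does its maximum over the paths.
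\end{proof}

We say that RM codes \emph{achieve the switching capacity} if every RM sequence of rate below $\Cmin$ admits decoders whose worst-path block error probability tends to zero.

\begin{corollary}[Critical Switching Budget]
\label{cor:critical}
Assume $0<\Cmix<\Cmin<1$, and define
\[
\alpha_-=\Phi^{-1}(\Cmin)-\Phi^{-1}(\Cmix),\qquad
\alpha_+=\inf_{u\in\{2,3,\ldots\}}\frac{u}{u-1}\Bigl[\Phi^{-1}(\Cmin)-\Phi^{-1}\Bigl(\frac{\Cmix}{12u}\Bigr)\Bigr].
\]
Then $0<\alpha_-\le\alpha_+<\infty$. For $S_n=o(n)$ satisfying \eqref{eq:budget}, RM codes achieve the switching capacity if $\alpha>\alpha_+$ and do not achieve it if $\alpha<\alpha_-$.
\end{corollary}

\begin{proof}
If $\alpha>\alpha_+$, then \eqref{eq:ach} holds for every $R<\Cmin$. If $\alpha<\alpha_-$, then $R_\alpha>\Cmix$ for $R$ sufficiently close to $\Cmin$.
\end{proof}

Since the path classes are nested, the first conclusion extends to all smaller budgets and the second to all larger ones. This proves \eqref{eq:scale}. The ratio $\alpha_+/\alpha_-$ tends to one if $\Cmix\to0$ with $\Cmin$ fixed, or if $\Cmin\to1$ with $\Cmix$ fixed. Indeed, in either limit the $u$th term of $\alpha_+$, divided by $\alpha_-$, tends to $u/(u-1)$.

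The converse does not require closely spaced switches. Take $K=2$ and the natural binary ordering, in which the multiples of $2^\ell$ form a flat of codimension $\ell$. Let the states alternate on the intervals between consecutive multiples, and draw the state of each multiple independently from $\pi^\star$. This is a periodic schedule with at most $n2^{-\ell}$ switches, each subject to a timing jitter of one sample. For $\ell=(\alpha+o(1))\sqrt m$, the proof of (iii) applies to it unchanged.

For independent uncertainty of this kind, the converse is exact.

\begin{corollary}[Exact Threshold for Independent State Uncertainty]
\label{cor:exact}
Assume $\Cmix>0$, and let $S_n=o(n)$ satisfy \eqref{eq:budget}. Suppose that the states are independent with laws known to the receiver, and that all but at most $S_n$ of them are deterministic. For an RM sequence of rate $R<R^\star(\alpha)$, the ML block error probability tends to zero uniformly over all such laws. For $R>R^\star(\alpha)$, it tends to one for some such laws.
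\end{corollary}

\begin{proof}
If $R<R^\star(\alpha)$, choose $\epsilon>0$ with $\Cmin>R+3\epsilon$ and $\Cmix>R_\alpha+3\epsilon$. We verify \eqref{eq:cut} for large $m$, with $k=\lceil m^{1/4}\rceil$ and $\delta=\epsilon$.

If $|U|\ge S_n/\epsilon$, then $\sum_{i\in U}C_i\ge(\Cmin-\epsilon)|U|$, whereas $d_{r+k}(U)\le(R+\epsilon)|U|$ by \eqref{eq:sub1}.

If $|U|<S_n/\epsilon$, then $\sum_{i\in U}C_i\ge\Cmix|U|$, whereas $d_{r+k}(U)\le(R_\alpha+2\epsilon)|U|$. For $\alpha=0$, the last bound follows from \eqref{eq:sub1}. For $\alpha>0$, it follows from \eqref{eq:sub2} and \eqref{eq:clt} with $g=\lfloor\log(\epsilon^2n/S_n)\rfloor$.

Conversely, if $R>\Cmin$, apply Theorem~\ref{thm:known}(ii) to a constant path with $U=\F^m$. If $R_\alpha>\Cmix$, use the law from the proof of Theorem~\ref{thm:switch}(iii).
\end{proof}

\section{Symbol Reliability under Unrestricted Switching}
\label{sec:avc}

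By Theorem~\ref{thm:switch}(i), a sublinear budget corrupts only $o(n)$ decoded symbols at every rate below $\Cmin$. We now remove the budget. Listing one codeword per path is no longer useful, since there are $K^n$ paths.

\begin{theorem}[Symbol-Error Threshold for Arbitrary Paths]
\label{thm:avc}
Fix an RM sequence of rate $R$. If $R<\Cmix$, there are randomized decoders that do not know the path and satisfy
\[
\max_{s\in\{1,\ldots,K\}^n}\ \frac1n\sum_i\Pp_s\{\widehat X_i\ne X_i\}\longrightarrow0 .
\]
If $R>\Cmix$, no such decoders exist.
\end{theorem}

\begin{proof}
For the converse, draw all states independently from $\pi^\star$. Then $H(X|Y)\ge(R-\Cmix-o(1))n$, and Fano's inequality bounds the symbol error away from zero.

For achievability, the vectors of pathwise risks of randomized decoders form a convex set. By the minimax theorem, it suffices to show that the Bayes symbol error vanishes uniformly over all priors on $s$. Fix such a prior, and choose $R<q<q'<\Cmix$. Put $k=\lceil m^{1/4}\rceil$ and $\delta=1/m$. All $o(n)$ terms below are uniform in the prior.

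\emph{Step 1: Two bounds for biased bits.} The \emph{minority probability} of a bit is the smaller of its two probabilities. For $a\in[0,1/2]$, set $a_q=z_q/(1+z_q)$ and
\[
\Psi_q(a)=\min_{z_q\le z\le1}\bigl\{\log(1+z)-a\log z\bigr\}-1+q
=\begin{cases}a\log(1/z_q),&a\le a_q,\\ h(a)-1+q,&a\ge a_q.\end{cases}
\]
Then $\Psi_0=0$ and $\partial_q\Psi_q(a)=\min\{1,a/a_q\}\ge2a$. Hence
\begin{equation}
\Psi_{q'}(a)-\Psi_q(a)\ge2(q'-q)a,\qquad \Psi_{q'}(a)\ge2q'a .
\label{eq:gap}
\end{equation}

The restriction of the code to a flat $B$ of codimension $k$ is $\RM(r,m-k)$, whose rate tends to $R$. Under any law on this code, with minority probabilities $a_i$,
\begin{equation}
H(X_B)\le1+\sum_{i\in B}\Psi_q(a_i).
\label{eq:upper}
\end{equation}
To see this, let $x$ be the word of most likely symbols, and let $z_i$ attain the minimum defining $\Psi_q(a_i)$. Bound $H(X_B)$ by the cross-entropy with the law proportional to $\prod_iz_i^{c_i\oplus x_i}$, and apply \eqref{eq:enum}.

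Next, let $A$ be a bit with minority probability $a$. Let $O=(-1)^AZ$, where the law of $Z$ given $A$ is a mixture of the $P_j$ that may depend on $A$. We claim that
\begin{equation}
I(A;O)\ge\Psi_{q'}(a).
\label{eq:lower}
\end{equation}
Let $A'$ be an independent uniform bit. Then $A\oplus A'$ is uniform and independent of $Z$, whose marginal law is a mixture. Therefore
\[
H(A|O)\le H\bigl(A\oplus A'\mid(-1)^{A'}O\bigr)\le1-\Cmix .
\]
This holds for every input law of the channel from $A$ to $O$, and it proves \eqref{eq:lower} for $a\ge a_{q'}$. On $[0,a_{q'}]$, mutual information is concave in $a$ and $\Psi_{q'}$ is linear, with both zero at $a=0$. The claim follows.

\emph{Step 2: Side information that adds little to $Y$.} Let $\Theta=(X,s)$. We generate a string of signs from $\Theta$, using randomness independent of the channel noise. Suppose that the current string is $v$. For each $i$ and each flat $B\ni i$ of codimension $k$, let $f_{i,B}=\E[\chi_i|Y_{B\setminus i},v]$. Stop if
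\begin{equation}
\E_B\Var(f_{i,B}|v)<\delta\qquad\text{for every }i .
\label{eq:stop}
\end{equation}
Otherwise, take the first $i$ that violates \eqref{eq:stop}. Put $F=\E_Bf_{i,B}$ and $\mu=\E[F|\Theta,v]$, and append a random sign $\xi$ with mean $\mu/2$. Given $\Theta$, the string is independent of $Y$ at every stage.

Since $\chi_i$ is a function of $\Theta$,
\[
\Cov(\mu,\chi_i|v)=\Cov(F,\chi_i|v)=\E_B\Var(f_{i,B}|v)\ge\delta .
\]
Thus $\Var(\mu|v)\ge\delta^2$, and Pinsker's inequality gives $I(\Theta;\xi|v)\ge\delta^2/8$. Because $H(\Theta)\le n\log(2K)$, the expected number of appended signs is at most $8n\log(2K)/\delta^2$. In particular, the procedure stops almost surely. Let $V$ be the final string.

The relative entropy between signs with means $\mu/2$ and $F/2$ is at most their $\chi^2$-divergence divided by $\ln2$. That divergence is $(\mu-F)^2/(4-F^2)\le(\mu-F)^2/3$. Since $F$ is a function of $(Y,v)$,
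\[
I(\Theta;\xi|Y,v)\le\E\bigl[(F-\mu)^2\mid v\bigr]\le2^{-k}.
\]
The last inequality is Lemma~\ref{lem:conc}, applied given $(\Theta,v)$, when the outputs are independent. The chain rule now gives
\begin{equation}
I(\Theta;V|Y)\le8n\log(2K)\,m^2\,2^{-k}=o(n).
\label{eq:leak}
\end{equation}

\emph{Step 3: The side information nearly determines $X$.} Condition on a final string $v$, and let $a_i$ be the conditional minority probabilities. By \eqref{eq:stop}, the inequality $|h(p)-h(p')|\le h(|p-p'|)$, and concavity,
\[
\E_BI(X_i;Y_{B\setminus i}|v)\le h(\sqrt\delta/2).
\]
Inequality \eqref{eq:chain} holds for any joint law. With $U=\F^m$, it combines with \eqref{eq:upper} and \eqref{eq:lower} to give
\[
1+\sum_{i\in B}\Psi_q(a_i)\ge H(X_B|v)\ge\sum_{i\in B}\bigl[\Psi_{q'}(a_i)-I(X_i;Y_{B\setminus i}|v)\bigr].
\]
Sum over the $2^k$ cosets of a subspace, and average over the subspace. By \eqref{eq:gap},
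\[
2(q'-q)\sum_ia_i\le2^k+n\,h(\sqrt\delta/2)=o(n).
\]
Therefore $H(X|v)\le\sum_ih(a_i)=o(n)$, uniformly in $v$. Together with \eqref{eq:leak}, this yields
\begin{equation}
H(X|Y)\le H(X|V)+I(X;V|Y)=o(n).
\label{eq:equiv}
\end{equation}

\emph{Step 4: Symbol error.} Choose $\eta>0$ with $(1-\eta)\Cmix>R$. Let $T$ contain each position independently with probability $\eta$, and replace the outputs on $T$ by zero. The resulting family has smallest mixture capacity $(1-\eta)\Cmix$, so \eqref{eq:equiv} applies to it. Thus $H(X|T,Y_{T^c})=o(n)$.

Let $e_i$ be the Bayes error in estimating $X_i$ from $Y$. Fix $T$, and for $i\in T$ let $O_i$ consist of $Y_{T^c}$ and the earlier outputs in $T$. Given $O_i$ and $X_i$, the law of $Z_i$ is a mixture of the $P_j$. The expected minority probability of $X_i$ given $O_i$ is at least $e_i$. By \eqref{eq:lower} and \eqref{eq:gap}, $I(X_i;Y_i|O_i)\ge2q'e_i$. Summing over $i\in T$ and averaging over $T$ gives
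\[
2q'\eta\sum_ie_i\le I(X;Y_T|T,Y_{T^c})=o(n).\qedhere
\]
\end{proof}

\section{Channel Examples and Finite-Block Evaluation}

\subsection{BPSK with Generalized-Gaussian Noise}

The channels used in \cite{razeghi} have $Z=1+N$, where $N$ has density proportional to $\exp(-|z/\sigma|^\beta)$ and $1<\beta<2$. In every state $\Pp\{Z>0\}>1/2$, so $\Cmix>0$. The densities are positive everywhere, so $\Cmin<1$.

Take two states with different shapes $\beta$, and choose their scales so that the capacities are equal. The log-likelihood ratio of a state grows as $2\beta\sigma^{-\beta}y^{\beta-1}$ when $y\to\infty$, so the two posteriors differ. For a uniformly chosen state $s_1$, it follows that
\[
\Cmix\le I(X_1;Y_1)=\Cmin-I(X_1;s_1|Y_1)<\Cmin .
\]
By continuity, Corollary~\ref{cor:critical} applies to a nonempty open set of generalized-Gaussian pairs. For such a pair and $S_n=\lfloor n/\log^2n\rfloor$, the switching capacity is $\Cmin$ by \cite{razeghi}. Every RM sequence of rate above $\Cmix$ nevertheless has worst-path block error tending to one.

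\subsection{A Length-1024 Example}

Let $P_1$ be uniform on $\{2,1\}$ and $P_2$ uniform on $\{2,-1\}$. Each state has capacity one. Their equal mixture is an erasure channel with erasure probability $1/2$, and $\Cmix=1/2$. Thus $R^\star(\alpha)=\Phi(\alpha)$.

Consider $\RM(7,10)$, which has length $1024$ and $56$ parity checks. Use the jittered periodic schedule above with $\ell=4$, and let the receiver know its law. The $64$ uncertain positions support a copy of $\RM(3,6)$, which has dimension $42$. If $M\sim\mathrm{Bin}(64,1/2)$ of these positions are unerased, every decoder is correct with probability at most
\[
\E\,2^{M-42}=(3/2)^{64}\,2^{-42}<0.05 .
\]
Under the same channel law, a code defined by $56$ uniformly random parity checks has average block error at most
\[
\E\,2^{(64-M)-56}=(3/2)^{64}\,2^{-56}<3\times10^{-6}.
\]

\section{Conclusion}

RM codes tolerate any number of switches among BMS channels when the receiver knows the path. When the path is unknown and $0<\Cmix<\Cmin<1$, their critical budget under block error is $n2^{-\Theta(\sqrt{\log n})}$, and the obstruction is a subcode supported on a flat. For $\Cmix>0$, the rate threshold under independent state uncertainty is exactly \eqref{eq:Rstar}, and the symbol-error threshold is optimal both for sublinear budgets and for unrestricted paths. We have not shown that \eqref{eq:Rstar} is achievable under block error for worst-case unknown paths. Doing so would identify $\alpha_-$ as the critical constant. None of the decoders given here is claimed to be efficient.

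\end{document}
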